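# The Suboptimality of Shannon Strategies and the Worst-Case State Memory on Bipartite Networks With State-Cognizant Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finite-alphabet bipartite networks are considered whose state sequence is IID and is known to all transmitters and receivers. It is shown that Shannon strategies, which ignore all states but the present one, need not achieve capacity. Indeed, on a deterministic two-user interference channel with a binary state, no fixed finite window of past and future states achieves the sum capacity. The memory needed to come within $\epsilon$ of capacity is then determined in the worst case. On every such network it suffices that the encoders see the last $O(\epsilon^{-2})$ states, or that they keep $(|\mathcal S|-1)\log(1/\epsilon)+O(1)$ bits about the past states. For every rational distribution on at least two states, the first bound is tight up to a constant factor on some two-user interference channel, and the second is tight up to an additive $O(\log\log(1/\epsilon))$ on some network with two transmitters. The converses hold for arbitrary codes, even if only one encoder is restricted.

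## I. Introduction

Shannon [1] proved that an encoder that learns an independent and identically distributed (IID) state sequence causally may forget each state as soon as it has been used. Encoders that do so are said to employ *Shannon strategies*. When the receiver also knows the states, capacity can be achieved by multiplexing one codebook per state [2], which requires counting past states. But the counting is unnecessary [3], and knowing the future states does not help [4]. The same is true of the multi-access channel with a state-cognizant receiver: Das and Narayan [5] treated encoders that see a finite window of states, Como and Yüksel [6] showed that a window of length one is enough, and Şen *et al.* [7] covered noncausal encoders. Shannon strategies can fail on the multi-access channel when the receiver is *not* cognizant of the states, because it then pays to describe past states to it [8].

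Lapidoth, Ni, and Wang [9] recently showed that future states are useless on every bipartite network whose terminals all know the state. Their causal scheme, like multiplexing, counts how often each state has occurred. Ergodic interference alignment [10] does the same in order to pair complementary states.

Is this counting necessary? A past state has no bearing on the present channel, and no terminal needs to be told about it. The known inseparability of parallel interference channels [11] does not settle the matter, because a code of Shannon strategies already codes across the states. Nor do the delay analyses in [12], which concern particular schemes.

We show that the counting is necessary. Let $S$ be a fair bit, and let Transmitter $a\in\{1,2\}$ send three bits $(U_a,V_a,Z_a)$. Receiver $a$ observes
$$
Y_a=\bigl(SU_a,\;SV_a,\;SZ_a+\Phi\bigr),\qquad \Phi=U_1+U_2+V_1V_2, \tag{1}
$$
with arithmetic modulo 2. Suppose that both users send the same $(U_a,V_a)$ at the $j$-th occurrence of $S=1$ and at the $j$-th occurrence of $S=0$. The receivers can then cancel $\Phi$, and the sum rate is 3 bits, which is optimal. If $\Phi$ were linear, a common linear code in the style of Körner and Marton [13] could replace the pairing. The term $V_1V_2$ rules this out. We prove that every nearly optimal code must contain something close to a pairing, and that no pairing can be maintained from a bounded window of states.

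The argument is quantitative. It yields the worst-case window length and the worst-case number of memory bits needed to approach capacity, and a refinement of the scheme of [9] matches both on every network. To our knowledge, it was not previously known whether Shannon strategies can fail when all terminals know an IID state.

Several ingredients have precedents. The coordinate-by-coordinate coupling in Lemma 2 is in the manner of Marton [14], and that lemma resembles stability results for approximate Boolean homomorphisms [15]. The square-root obstruction is familiar from matchings of random points on the line [16]. Accumulating information over many time scales is used for streaming lower bounds in [17]. None of these results is invoked in the proofs.

## II. Problem Setup

We adopt the model of [9] with IID states. There are $k$ transmitters and $\ell$ receivers, and no node is both. All alphabets are finite. The states are IID according to a PMF $P_S$ of support $\mathcal S$, and we put
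$$d\triangleq|\mathcal S|-1\ge 1 .$$
Given the states, the network is memoryless with law $W(y_1,\dots,y_\ell\,|\,x_1,\dots,x_k,s)$.

The messages $M_\sigma\in[1:2^{nR_\sigma}]$ are independent and uniform. Encoder $a$ is given $\mathbf M_a=\{M_\sigma\}_{\sigma\in\mathcal I_a}$. Decoder $b$ guesses $\{M_\sigma\}_{\sigma\in\mathcal J_b}$ from $(Y_b^n,S^n)$. A rate vector is achievable if the average probability of error can be made to vanish as $n\to\infty$.

Let $\mathcal C$ be the closure of the set of rate vectors achievable by encoders that know $S^n$ in advance, and let $C_{\rm sum}$ be the largest sum rate in $\mathcal C$. By [9, Theorem 1], causal encoders have the same capacity region.

We consider two restrictions. In both, the parameter stays fixed as $n$ grows.

* A **window-$L$ encoder** produces $X_{a,i}$ as a function of $i$, $\mathbf M_a$, and $\{S_{j}:|j-i|<L\}$. It is *causal* if it ignores the states with $j>i$.
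* A **$B$-bit encoder** has a register $r_i\in[1:2^B]$, with $r_0$ fixed. It produces both $X_{a,i}$ and $r_i$ as functions of $i$, $\mathbf M_a$, $r_{i-1}$, and $S_i$.

Thus the messages, the clock, and all computation are free, and only the memory of the states is charged. Shannon strategies correspond to $L=1$, or equivalently to $B=0$. The decoders are never restricted.

Logarithms are to base 2. We write $N(s\,|\,s^n)$ for the number of occurrences of $s$ in $s^n$, and $\mathbf S$ for $S^n$.

## III. Main Results and Proofs

**Theorem 1.** *Consider any network as in Section II, and let $\Lambda=\max_b\log|\mathcal Y_b|$. If $(R_\sigma)\in\mathcal C$ and $0<\epsilon<1$, then the vector $\bigl((R_\sigma-\epsilon\Lambda)^+\bigr)$ is in the closure of the set of rate vectors achievable*

*(a) by causal window-$L$ encoders, whenever $L\ge|\mathcal S|/(2\epsilon^2)$;*

*(b) by $B$-bit encoders, whenever $B\ge d\log\bigl(2\lceil|\mathcal S|/\epsilon\rceil\bigr)$.*

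**Theorem 2.** *(a) Let $P_S$ be rational. There exist a deterministic two-user interference channel and a constant $\kappa>0$ such that, for every $L\ge1$, every rate pair achievable with a window-$L$ Encoder 2 and an unrestricted Encoder 1 satisfies*
$$R_1+R_2\le C_{\rm sum}-\frac{\kappa}{\sqrt L}.$$
*If $S$ is a fair bit, the channel can be taken to be (1), for which $C_{\rm sum}=3$.*

*(b) For arbitrary $P_S$, $L\geq 1$, and $\gamma>0$, there is a deterministic two-user interference channel on which every such pair satisfies $R_1+R_2\le C_{\rm sum}-\gamma$.*

**Theorem 3.** *Let $P_S$ be rational. There exist a deterministic network with two transmitters and $2d$ receivers, and a constant $\kappa'$, with the following property for all sufficiently small $\epsilon>0$. If a sum rate of at least $C_{\rm sum}-\epsilon$ is achievable with a $B$-bit Encoder 2 and an unrestricted Encoder 1, then*
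$$B\ge d\log\frac1\epsilon-\kappa'\log\log\frac1\epsilon .$$
*When the state is binary, the network is the two-user interference channel of Theorem 2(a).*

Theorems 2(a) and 3 show that the two parts of Theorem 1 are tight in the worst case, up to a constant factor and a lower-order term respectively. We have not optimized the constants. We do not know whether Shannon strategies suffice on every two-receiver broadcast channel.

### A. Proof of Theorem 1

As in [9], the encoders imitate a noncausal code on a reference state sequence. Here they resynchronize with the reference from time to time, and an outer code repairs the resulting erasures.

Take a blocklength-$n$ noncausal code of rates $(R_\sigma)$ whose error probability is $o(1)$. It suffices to treat achievable vectors, since the claim passes to the closure. Draw a reference sequence $\tilde{\mathbf S}$ that is IID $\sim P_S$ and independent of $\mathbf S$, and reveal it to all terminals. Let $\tilde X_{a,t}$ be the symbols that the code sends when the state sequence is $\tilde{\mathbf S}$.

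Divide time into epochs, as specified below. Suppose that $S_i$ is the $j$-th occurrence of $s$ in $\mathbf S$ since the current epoch began. Encoder $a$ then sends $\tilde X_{a,t}$, where $t$ is the position of the $j$-th occurrence of $s$ in $\tilde{\mathbf S}$ since that epoch began. If there is no such position, it sends a fixed symbol. If $t$ lies in the same epoch as $i$, we call $t$ *served*, and the decoders treat the time-$i$ outputs as the outputs for position $t$. They discard all other outputs.

Let $D\in\mathbb Z^{\mathcal S}$ be the vector of state counts of $\mathbf S$ minus that of $\tilde{\mathbf S}$, both taken since the epoch began. Its entries sum to zero. An epoch that ends with the value $D$ leaves $\|D\|_1/2$ positions unserved. The increments of $D$ are independent of the past, have mean zero, and have squared Euclidean norm at most 2.

For (a), use epochs of length $L$. The encoders are then causal with window $L$. Each epoch leaves on average at most $\frac12\sqrt{|\mathcal S|\cdot 2L}\le\epsilon L$ positions unserved.

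For (b), end an epoch when $\|D\|_\infty$ reaches $w=\lceil|\mathcal S|/\epsilon\rceil$, and reset $D$ to zero. The encoders need only store $D$, which takes at most $(2w-1)^d$ values. Indeed, if $S_i=s$, then $t$ is the position of occurrence number $N(s\,|\,\tilde S^{i-1})+D(s)+1$ of $s$ in $\tilde{\mathbf S}$, where $D$ is the value stored before time $i$. The sum over all epochs of the final value of $\|D\|_2^2$ has expectation at most $2n$. Hence the expected number of epochs is at most $2n/w^2+1$, and each leaves at most $|\mathcal S|w/2$ positions unserved.

In both cases the expected number of unserved positions is at most $\epsilon n+o(n)$. Given $(\mathbf S,\tilde{\mathbf S})$ and the messages, the retained outputs have the law of the noncausal code's outputs under $\tilde{\mathbf S}$, restricted to the served positions. Fano's inequality therefore gives, for $\sigma\in\mathcal J_b$,
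$$I(M_\sigma;Y_b^n,\mathbf S,\tilde{\mathbf S})\ge n(R_\sigma-\epsilon\Lambda)-o(n).$$

Now fix $n$ and repeat the construction many times, with fresh reference sequences. Regard each $M_\sigma$ as one input letter, and use independent random outer codebooks with IID uniform letters. Each decoder decodes each of its messages separately, treating the others as noise. By the channel coding theorem, all rates below $R_\sigma-\epsilon\Lambda-o(1)$ are achieved. Finally, fix a good realization of the codebooks and the reference sequences. The encoders retain the required form, and letting $n\to\infty$ completes the proof. ∎

### B. The Channels and Their Nearly Optimal Inputs

Write $X_a=(U_a,V_a,Z_a)$ and $Q_a=(U_a,V_a)$. Call a use of (1) *direct* if $S=1$ and *blocked* if $S=0$.

For $s\in\mathcal S$ and positive integers $f,g$, let $\Gamma(s,f,g)$ be the interference channel that offers $f$ parallel direct uses when the state is $s$, and $g$ parallel blocked uses otherwise. Thus (1) is $\Gamma(1,1,1)$. With $p=P_S(s)$, put
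$$\bar C=4fp+2g(1-p),\qquad \theta=|fp-g(1-p)|.$$
Pairing the $j$-th direct use with the $j$-th blocked use conveys three bits per pair to each receiver. Hence
$$C_{\rm sum}\ge 6\min\{fp,\,g(1-p)\}\ge\bar C-4\theta. \tag{2}$$
If $p$ is rational, we can choose $f$ and $g$ so that $\theta=0$. We then call the channel *balanced*.

We need some notation. For a binary string $A$, define its *deficiency* by
$$\operatorname{def}(A\,|\,E)=\operatorname{length}(A)-H(A\,|\,E).$$
It is nonnegative, obeys the chain rule, and can only grow when $A$ or $E$ is enlarged. In particular, the mutual information between two disjoint substrings of $A$, given a third, is at most $\operatorname{def}(A)$.

Since $1-H_{\rm b}(1/3)>1/13$, a binary string $V$ satisfies
$$\mathbb E\,\#\bigl\{i:\Pr(V_i=1\,|\,V^{i-1})\notin[\tfrac13,\tfrac23]\bigr\}\le13\operatorname{def}(V). \tag{3}$$
The same bound holds with the unconditional probabilities $\Pr(V_i=1)$.

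We also use the pseudometric $\rho(A,A')=H(A|A')+H(A'|A)$. Replacing $A$ by $A'$ changes $H(A)$ or $I(A;E)$ by at most $\rho(A,A')$.

A *configuration* consists of a finite set $F$ of direct uses, a finite set $G$ of blocked uses, and independent, arbitrarily distributed input strings $X_1,X_2$ for these uses. Define
$$\Delta=4|F|+2|G|-I(X_1;Y_1)-I(X_2;Y_2),\qquad \eta=\Delta+\bigl||F|-|G|\bigr| .$$
In Lemmas 1–4, the constants in $O(\cdot)$ are absolute.

To each use $i$ attach two *slots*, $(i,0)$ and $(i,1)$, which hold the bits
$$\xi_{i,c}=U_{2,i}+cV_{2,i},\qquad c\in\{0,1\}.$$
The pair $(\xi_{i,0},\xi_{i,1})$ is equivalent to $Q_{2,i}$. Moreover, $\Phi_i=U_{1,i}+\xi_{i,V_{1,i}}$, so User 1 selects which slot interferes. For a set $J$ of uses, $\bar J=J\times\{0,1\}$ denotes its set of slots.

**Lemma 1.** *In every configuration $\Delta\ge0$. Moreover, for $a=1,2$,*
$$\operatorname{def}(Q_{a,F})\le42\Delta,\qquad H(\Phi_F|\Phi_G,X_a)+H(\Phi_G|\Phi_F,X_a)\le3\eta .$$

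*Proof:* Let $\bar a$ denote the other user. We have
$$H(Y_a)\le H(Q_{a,F})+|F|+H(\Phi_G|Q_{a,F}),\qquad H(Y_a|X_a)=H(\Phi_F|X_a)+H(\Phi_G|\Phi_F,X_a).$$
Summing over $a$ gives
$$\Delta\ge\sum_{a=1}^2\Bigl\{\bigl[\operatorname{def}(Q_{\bar a,F})-\operatorname{def}(\Phi_F|X_a)\bigr]+\operatorname{def}(\Phi_G|Q_{a,F})+H(\Phi_G|\Phi_F,X_a)\Bigr\}. \tag{4}$$
Since
$$\operatorname{def}(\Phi_F|X_a)\le\operatorname{def}(\Phi_F|X_a,V_{\bar a,F})=\operatorname{def}(U_{\bar a,F}|V_{\bar a,F}),$$
the square bracket is at least $\operatorname{def}(V_{\bar a,F})$. All six terms of (4) are therefore nonnegative, and $\operatorname{def}(V_{a,F})\le\Delta$ for both users.

Order $F$, and let $\delta_{i,c}$ be the deficiency of $\xi_{i,c}$ given the earlier symbols of $Q_{2,F}$. Then $\sum_{i,c}\delta_{i,c}\le\operatorname{def}(Q_{2,F})$. By the chain rule, the independence of the inputs, and (3),
$$\operatorname{def}(\Phi_F|X_1)\le\sum_{i\in F}\sum_c\Pr(V_{1,i}=c)\,\delta_{i,c}\le\tfrac23\operatorname{def}(Q_{2,F})+13\Delta .$$
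The square bracket in (4) is at most $\Delta$, so $\operatorname{def}(Q_{2,F})\le42\Delta$.

Next, $X_1$ and $X_2$ are independent given $Q_{1,F}$. Hence
$$I(\Phi_G;X_1|Q_{1,F})\le I(\Phi_G;X_1|Q_{1,F},X_2)\le H(\Phi_G|\Phi_F,X_2).$$
Adding $\operatorname{def}(\Phi_G|Q_{1,F})$ and using (4) yields $\operatorname{def}(\Phi_G|X_1)\le\Delta$. Consequently,
$$H(\Phi_F|\Phi_G,X_1)=H(\Phi_F|X_1)+H(\Phi_G|\Phi_F,X_1)-H(\Phi_G|X_1)\le|F|-|G|+2\Delta .$$
Together with $H(\Phi_G|\Phi_F,X_1)\le\Delta$, this gives the second claim for $a=1$. The remaining claims follow by exchanging the users. ∎

By Fano's inequality, $\Delta\ge0$ implies that every achievable pair on $\Gamma(s,f,g)$ satisfies $R_1+R_2\le\bar C$. In view of (2), a balanced channel has $C_{\rm sum}=\bar C$. For (1) this equals 3.

The next lemma says that a nearly optimal input behaves like repetition. Whatever User 2 sends in a set of direct uses is sent again in some set of blocked slots, and conversely.

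**Lemma 2.** *In every configuration $\operatorname{def}(Q_{2,G})=O(\eta)$. For every $J\subseteq F$ there is a set $J^*\subseteq\bar G$, called a mirror of $J$, with*
$$\rho(Q_{2,J},\xi_{J^*})=O(\eta).$$
*The same holds with $F$ and $G$ exchanged.*

*Proof:* For sets of slots, write $\rho(A,A')$ for $\rho(\xi_A,\xi_{A'})$. For $v\in\{0,1\}^{F\cup G}$, let $T_F(v)=\{(i,v_i):i\in F\}$, and define $T_G(v)$ likewise. Because the inputs are independent, Lemma 1 states that
$$\sum_v\Pr(V_1=v)\,\rho\bigl(T_F(v),T_G(v)\bigr)\le3\eta. \tag{5}$$
We shall build $\bar J$ from nine such sets by unions and intersections.

For $A_1,A_2\subseteq\bar F$ and $A_1',A_2'\subseteq\bar G$,
$$\rho(A_1\cup A_2,A_1'\cup A_2')\le\rho(A_1,A_1')+\rho(A_2,A_2'), \tag{6}$$
$$\rho(A_1\cap A_2,A_1'\cap A_2')\le\rho(A_1,A_1')+\rho(A_2,A_2')+\operatorname{def}(Q_{2,F})+\operatorname{def}(Q_{2,G}). \tag{7}$$
The first inequality is immediate. For the second, write $\rho(A,A')=2H(\xi_{A\cup A'})-H(\xi_A)-H(\xi_{A'})$. The first term is submodular. Also,
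$$H(\xi_{A_1})+H(\xi_{A_2})-H(\xi_{A_1\cup A_2})-H(\xi_{A_1\cap A_2})$$
is a conditional mutual information between disjoint substrings of $\xi_{\bar F}$, so it is at most $\operatorname{def}(Q_{2,F})$. The same holds on $G$. Thus the right-hand side of (7) bounds the sum of the left-hand sides of (6) and (7).

Fix $J\subseteq F$. We construct a $3\times3$ array of random vectors $V^{\mu\nu}$, each with the law of $V_1$. Generate the coordinates in $F$ first, one at a time. At coordinate $i$, let $p_{\mu\nu}$ be the conditional probability, under the law of $V_1$, that this coordinate is 1 given the coordinates of $V^{\mu\nu}$ generated so far.

* If some $p_{\mu\nu}$ lies outside $[\frac13,\frac23]$, call $i$ *bad*, and draw the nine bits independently with these probabilities.
* Otherwise, assign the labels "zero," "one," and "free" by a uniformly random bijection: to the three columns if $i\in J$, and to the three rows if $i\notin J$. Entries labeled zero or one take that value. A free entry equals 1 with probability $3p_{\mu\nu}-1$.

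Either way, entry $(\mu,\nu)$ equals 1 with probability $p_{\mu\nu}$. Then draw the $G$-coordinates of each vector from their conditional law given its $F$-coordinates. By (3) and Lemma 1, the expected number of bad coordinates is $O(\eta)$.

Put
$$A_\mu=\bigcup_\nu T_F(V^{\mu\nu}),\qquad A'_\mu=\bigcup_\nu T_G(V^{\mu\nu}),\qquad A=\bigcap_\mu A_\mu,\qquad A'=\bigcap_\mu A'_\mu .$$
Suppose that $i$ is not bad. If $i\in J$, every row contains a 0 and a 1, so both slots of $i$ are in $A$. If $i\notin J$, one row is all 0 and another is all 1, so neither slot is in $A$. Together with (5) and (6), this shows that
$$\mathbb E|A\triangle\bar J|=O(\eta),\qquad \mathbb E\,\rho(A_\mu,A'_\mu)=O(\eta). \tag{8}$$

First take $J=F$. For every realization of the array,
$$H(\xi_{\bar G})\ge H(\xi_{A_1'})\ge|A_1|-\operatorname{def}(Q_{2,F})-\rho(A_1,A_1').$$
Averaging gives $H(Q_{2,G})\ge2|F|-O(\eta)$, so $\operatorname{def}(Q_{2,G})=O(\eta)$.

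Now let $J$ be arbitrary. By (7) and (8),
$$\mathbb E\,\rho(\bar J,A')\le\mathbb E|A\triangle\bar J|+\mathbb E\,\rho(A,A')=O(\eta).$$
Some realization of $A'$ is therefore a mirror of $J$.

Exchanging the users in the deficiency bound gives $\operatorname{def}(Q_{1,G})=O(\eta)$, and hence $\operatorname{def}(V_{1,G})=O(\eta)$. Since (5) is symmetric in $F$ and $G$, the construction can now be repeated with their roles exchanged. ∎

Fix one mirror for each set, and write $\approx$ for equality up to $O(\eta)$. For $A,A'\subseteq\bar G$, the deficiency bound gives
$$H(\xi_A)\approx|A|,\qquad I(\xi_A;\xi_{A'})\approx|A\cap A'|,\qquad \rho(A,A')\approx|A\triangle A'|.$$
Hence, for $J\subseteq F$ and for disjoint $J_1,J_2\subseteq F$,
$$|J^*|\approx2|J|,\qquad I(Q_{2,J};\xi_A)\approx|J^*\cap A|, \tag{9}$$
$$\bigl\|\mathbf 1_{(J_1\cup J_2)^*}-\mathbf 1_{J_1^*}-\mathbf 1_{J_2^*}\bigr\|_1\approx0. \tag{10}$$
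To obtain (10), note that $|J_1^*\cap J_2^*|\approx I(Q_{2,J_1};Q_{2,J_2})\approx0$. Note also that $\xi_{(J_1\cup J_2)^*}$ and $\xi_{J_1^*\cup J_2^*}$ are both within $\rho$-distance $O(\eta)$ of $Q_{2,J_1\cup J_2}$.

The same statements hold with $F$ and $G$ exchanged. In particular, for $J\subseteq F$ and $J'\subseteq G$, the quantity $I(Q_{2,J};Q_{2,J'})$ is additive, up to $O(\eta)$, in each of $J$ and $J'$.

### C. Interchangeable Blocks

A block of time with more direct than blocked uses must repeat its surplus elsewhere. We now show that, if blocks can be altered independently of one another without harming the code, then the surplus of a block can hardly change.

Consider finitely many blocks, each in an unprimed and a primed version. The unprimed version of block $j$ has direct uses $F_j$, blocked uses $G_j$, and inputs of User 2 for them. The primed version has $F_j'$, $G_j'$, and its own inputs of User 2. All these inputs are jointly distributed. Put
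$$\beta_j=|F_j|-|G_j|,\qquad \beta_j'=|F_j'|-|G_j'|.$$
For a set $\tau$ of blocks, *configuration $\tau$* uses the primed versions on $\tau$ and the unprimed versions elsewhere. It is completed by some independent input of User 1, which may depend on $\tau$. Denote its value of $\eta$ by $\eta(\tau)$. Let $\tau_x$ contain each block independently with probability $x$, and put
$$\bar\eta=\sum_{x\in\{0,\frac14,\frac12,\frac34,1\}}\mathbb E\,\eta(\tau_x).$$

**Lemma 3.** $\sum_j|\beta_j-\beta_j'|=O(\bar\eta)$.

*Proof:* For a set $K$ of blocks, let $\mathsf F_K$ and $\mathsf G_K$ be the strings of $Q_2$-symbols in the direct and in the blocked uses of its unprimed versions. Define $\mathsf F'_K$ and $\mathsf G'_K$ likewise.

*Step 1: changing one side.* Fix $\tau$, and let $\pi$ be a uniformly random subset of $\tau$. In this step, $\approx$ means equality up to $O\bigl(\eta(\emptyset)+\eta(\tau)+\mathbb E\,\eta(\pi)\bigr)$. We claim that
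$$I(\mathsf F_K;\mathsf G_{\tilde K})\approx I(\mathsf F'_K;\mathsf G_{\tilde K})\qquad\text{for }K\subseteq\tau,\ \tilde K\subseteq\tau^{\rm c}. \tag{11}$$

Let $\bar G_{\rm out}$ be the set of blocked slots in the unprimed blocks outside $\tau$. These slots belong to both configuration $\emptyset$ and configuration $\tau$. For $K\subseteq\tau$, let $\alpha(K)$ be the part in $\bar G_{\rm out}$ of the mirror of $\bigcup_{j\in K}F_j$ in configuration $\emptyset$. Let $\alpha'(K)$ be the part in $\bar G_{\rm out}$ of the mirror of $\bigcup_{j\in K}F'_j$ in configuration $\tau$. Both maps are additive in the sense of (10).

In either configuration, (9) and (10) show that the mirror of the direct uses inside $\tau$ and the mirror of those outside $\tau$ partition the blocked slots, up to a negligible number of exceptions. Thus, for every $A\subseteq\bar G_{\rm out}$,
$$|A\setminus\alpha(\tau)|\approx I(\mathsf F_{\tau^{\rm c}};\xi_A)\approx|A\setminus\alpha'(\tau)|.$$
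Taking $A=\alpha(\tau)$ and then $A=\alpha'(\tau)$ gives
$$|\alpha(\tau)\triangle\alpha'(\tau)|\approx0. \tag{12}$$

Next, let $K_1,K_2\subseteq\tau$ be disjoint. Splitting each of them according to $\pi$ produces four terms with the same distribution, so
$$|\alpha(K_1)\cap\alpha'(K_2)|\approx4\,\mathbb E|A_\pi|,\qquad A_\pi=\alpha(K_1\setminus\pi)\cap\alpha'(K_2\cap\pi).$$
For each value of $\pi$, the inequality $H(C)\le I(A;A')+H(C|A)+H(C|A')$ gives
$$H(\xi_{A_\pi})\le I(\mathsf F_{K_1\setminus\pi};\mathsf F'_{K_2\cap\pi})+H(\xi_{A_\pi}|\mathsf F_{K_1\setminus\pi})+H(\xi_{A_\pi}|\mathsf F'_{K_2\cap\pi}).$$
The last two terms are $O(\eta(\emptyset))$ and $O(\eta(\tau))$ by the definition of a mirror. The two strings in the first term occupy disjoint direct uses of configuration $\pi$, so by Lemma 1 that term is $O(\eta(\pi))$. Since $|A_\pi|\approx H(\xi_{A_\pi})$, we obtain
$$|\alpha(K_1)\cap\alpha'(K_2)|\approx0. \tag{13}$$

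By additivity, (12), and (13),
$$|\alpha(K)|\approx|\alpha(K)\cap\alpha(\tau)|\approx|\alpha(K)\cap\alpha'(\tau)|\approx|\alpha(K)\cap\alpha'(K)|.$$
The same holds for $|\alpha'(K)|$. Hence $|\alpha(K)\triangle\alpha'(K)|\approx0$, and (11) follows from (9).

*Step 2: changing both sides.* From now on $\approx$ means equality up to $O(\bar\eta)$. Let $K$ be any set of blocks, and let $\tau$ be uniformly random. Then
$$
\begin{aligned}
I(\mathsf F_K;\mathsf G_{K^{\rm c}})&\approx4\,\mathbb E\,I(\mathsf F_{K\cap\tau};\mathsf G_{K^{\rm c}\setminus\tau})\\
&\approx4\,\mathbb E\,I(\mathsf F'_{K\cap\tau};\mathsf G_{K^{\rm c}\setminus\tau})\\
&\approx4\,\mathbb E\,I(\mathsf F'_{K\cap\tau};\mathsf G'_{K^{\rm c}\setminus\tau})\approx I(\mathsf F'_K;\mathsf G'_{K^{\rm c}}).
\end{aligned}\tag{14}
$$
The first and last relations follow from additivity in each argument. The second is (11), whose error involves $\tau_0$, $\tau_{1/2}$, and $\tau_{1/4}$.

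The third is (11) with direct and blocked exchanged, primed and unprimed exchanged, and $\tau$ replaced by $\tau^{\rm c}$. This is legitimate because Step 1 used only the deficiency bounds, the mirrors, and $|F|\approx|G|$, all of which are symmetric in $F$ and $G$. Its error involves $\tau_1$, $\tau_{1/2}$, and $\tau_{3/4}$.

*Step 3: counting.* By (9) and additivity,
$$2\sum_{j\in K}|F_j|\approx I(\mathsf F_K;\mathsf G_K)+I(\mathsf F_K;\mathsf G_{K^{\rm c}}),\qquad 2\sum_{j\in K}|G_j|\approx I(\mathsf F_K;\mathsf G_K)+I(\mathsf F_{K^{\rm c}};\mathsf G_K).$$
Therefore
$$2\sum_{j\in K}\beta_j\approx I(\mathsf F_K;\mathsf G_{K^{\rm c}})-I(\mathsf F_{K^{\rm c}};\mathsf G_K),$$
and likewise for the primed versions. By (14), $\sum_{j\in K}(\beta_j-\beta_j')\approx0$ for every $K$. Apply this to $K=\{j:\beta_j>\beta_j'\}$ and to its complement. ∎

We now return to codes. Consider a sequence of codes for $\Gamma(s,f,g)$, with messages $M_1,M_2$ of rates $R_1,R_2$ and with vanishing error probability. We allow the symbols of Encoder $a$ to depend on a larger collection $\mathbf M_a$ of messages that includes $M_a$, with $\mathbf M_1$ and $\mathbf M_2$ independent.

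Partition $[1:n]$ into blocks. Let $\mathbf S'$ be a second state sequence such that $\mathbf M_1$ is independent of $(\mathbf M_2,\mathbf S,\mathbf S')$. Let $\mathbf S^\tau$ equal $\mathbf S'$ on the blocks in $\tau$ and $\mathbf S$ elsewhere. Call $\mathbf S'$ *admissible* if, for every $\tau$:

1. $(\mathbf M_2,\mathbf S^\tau)$ has the same law as $(\mathbf M_2,\mathbf S)$.
2. Almost surely, the symbols that Encoder 2 produces under $\mathbf S^\tau$ agree with those it produces under $\mathbf S'$ on the blocks in $\tau$, and with those it produces under $\mathbf S$ elsewhere.

Let $N_j$ and $N_j'$ count the occurrences of $s$ in block $j$ of $\mathbf S$ and of $\mathbf S'$.

**Lemma 4.** *If $\mathbf S'$ is admissible, then*
$$(f+g)\sum_j\mathbb E|N_j-N_j'|\le O\Bigl(n(\bar C-R_1-R_2+\theta)+I(\mathbf M_2;\mathbf S,\mathbf S')\Bigr)+o(n),$$
*where the $o(n)$ term does not depend on the partition or on $\mathbf S'$.*

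*Proof:* Condition on $(\mathbf S,\mathbf S')$. The two sequences define the two versions of each block, and $\beta_j-\beta_j'=(f+g)(N_j-N_j')$. By Property 2, running the code on $\mathbf S^\tau$ produces configuration $\tau$. The two users' inputs remain independent under the conditioning.

By Property 1, the error probability under $\mathbf S^\tau$ is that of the original code. Fano's inequality thus gives, for the inputs and outputs under $\mathbf S^\tau$,
$$I(X_a;Y_a|\mathbf S,\mathbf S')\ge I(M_a;Y_a|\mathbf S,\mathbf S')\ge nR_a-I(M_a;\mathbf S,\mathbf S')-o(n).$$
The subtracted information is zero for $a=1$, and at most $I(\mathbf M_2;\mathbf S,\mathbf S')$ for $a=2$. Also by Property 1,
$$\mathbb E\bigl[4|F|+2|G|\bigr]=n\bar C,\qquad \mathbb E\bigl||F|-|G|\bigr|\le n\theta+(f+g)\sqrt n.$$
Hence, for every $\tau$,
$$\mathbb E\,\eta(\tau)\le n(\bar C-R_1-R_2+\theta)+I(\mathbf M_2;\mathbf S,\mathbf S')+o(n).$$
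Apply Lemma 3 to each realization of $(\mathbf S,\mathbf S')$ and average. ∎

### D. Proof of Theorem 2

Fix any $s\in\mathcal S$ and consider $\Gamma(s,f,g)$. Use blocks of length $3L$, followed by one shorter block if necessary. Obtain $\mathbf S'$ from $\mathbf S$ by independently redrawing the middle $L$ states of every full block.

No window centered in one block reaches the middle third of another. So $\mathbf S'$ is admissible, and $I(\mathbf M_2;\mathbf S,\mathbf S')=0$.

For a full block, $N_j-N_j'$ is the difference of two independent $\mathrm{Binomial}(L,p)$ variables. Its mean absolute value is positive for every $L$ and, by the central limit theorem, is at least a positive constant times $\sqrt L$. Dividing the bound of Lemma 4 by $n$ and letting $n\to\infty$ gives
$$\bar C-R_1-R_2+\theta\ge\frac{\kappa_p\,(f+g)}{\sqrt L}, \tag{15}$$
where $\kappa_p>0$ depends only on $p$.

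For (a), take the channel to be balanced, so that $\theta=0$ and $C_{\rm sum}=\bar C$.

For (b), take a large integer $q$, and set $g=\lfloor qp\rfloor$ and $f=q-g$. Then $\theta<1$. By (2) and (15),
$$C_{\rm sum}-R_1-R_2\ge\frac{\kappa_p\,q}{\sqrt L}-5,$$
which exceeds $\gamma$ when $q$ is large enough. ∎

### E. Proof of Theorem 3

In this subsection the constants may depend on $P_S$.

Fix $s_0\in\mathcal S$. For each of the $d$ states $s\ne s_0$, take a balanced channel $\Gamma(s,f_s,g_s)$ with its own two messages and two receivers. Transmitter $a$ holds the $d$ messages of User $a$ and supplies that user's inputs to all $d$ channels.

The sum rate on each channel is at most its value of $\bar C$, and these values are achievable simultaneously by pairing. A sum rate of at least $C_{\rm sum}-\epsilon$ therefore forces $\bar C-R_1-R_2\le\epsilon$ on each channel. Fix a sequence of codes achieving such rates with a $B$-bit Encoder 2.

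We first show that the register must know the state counts of most intervals. We then add up this knowledge over many time scales.

*Step 1: the register determines the counts approximately.* Partition time into intervals of length $m$, the first and last of which may be shorter. Let $\mathbf r$ list the register contents at the ends of these blocks. Given $(\mathbf M_2,\mathbf r)$, draw $\mathbf S'$ from the conditional law of $\mathbf S$, independently of $\mathbf S$ and $\mathbf M_1$.

Conditioning on $(\mathbf M_2,\mathbf r)$ imposes one separate constraint on each block, namely that its states drive the register from the given initial value to the given final value. The blocks are therefore conditionally independent, and every $\mathbf S^\tau$ produces the same list $\mathbf r$. Hence $\mathbf S'$ is admissible. Moreover,
$$I(\mathbf M_2;\mathbf S,\mathbf S')=I(\mathbf M_2;\mathbf S'|\mathbf S)\le H(\mathbf S')-H(\mathbf S'|\mathbf M_2,\mathbf r)=I(\mathbf S;\mathbf r|\mathbf M_2)\le B\Bigl(\frac nm+2\Bigr).$$

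For $t\ge m$, define
$$\hat N_{s,m,t}=\mathbb E\bigl[N(s\,|\,S_{t-m+1}^t)\,\big|\,\mathbf M_2,r_{t-m},r_t\bigr],\qquad e_{s,m}(t)=\mathbb E\bigl|N(s\,|\,S_{t-m+1}^t)-\hat N_{s,m,t}\bigr|.$$
If $[t-m+1:t]$ is block $j$, then $\mathbb E[N_j'\,|\,\mathbf M_2,\mathbf S]=\hat N_{s,m,t}$. Jensen's inequality gives $e_{s,m}(t)\le\mathbb E|N_j-N_j'|$. Apply Lemma 4 to each of the $m$ shifts of the partition and add the results. For every fixed $m$ and every $s\neq s_0$, this yields
$$\frac1n\sum_{t=m}^n e_{s,m}(t)\le O(\epsilon m+B)+o(1). \tag{16}$$

*Step 2: adding over scales.* Fix integers $1\le m_0<m_1<\dots<m_h$ with $m_j\ge2m_{j-1}$. For $t\ge m_h$, let $\mathbf N_j\in\mathbb Z^d$ count the states $s\neq s_0$ at the times in $[t-m_j+1:t-m_{j-1}]$. This vector is independent of $(\mathbf M_2,S^{t-m_j})$. Applying the chain rule from the oldest interval to the newest gives
$$B\ge H(r_t)\ge\sum_{j=1}^h\Bigl[H(\mathbf N_j)-H(\mathbf N_j\,|\,r_t,\mathbf M_2,S^{t-m_j})\Bigr]. \tag{17}$$
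By Stirling's formula, each probability of the multinomial vector $\mathbf N_j$ is $O(m_j^{-d/2})$. Hence $H(\mathbf N_j)\ge\frac d2\log m_j-O(1)$.

The conditioning variables in (17) determine $r_{t-m_j}$, and therefore $\hat N_{s,m_j,t}$. Estimate component $s$ of $\mathbf N_j$ by the integer nearest to $\hat N_{s,m_j,t}-m_{j-1}P_S(s)$. The mean absolute error is at most $e_{s,m_j}(t)+\sqrt{m_{j-1}}+1$. An integer-valued variable with mean absolute value at most $x$ has entropy at most $\log(1+x)+O(1)$.

Substitute these bounds into (17), average over $t$, use the concavity of the logarithm and (16), and let $n\to\infty$. The result is
$$B\ge d\sum_{j=1}^h\Bigl[\tfrac12\log m_j-\log\bigl(\epsilon m_j+B+\sqrt{m_{j-1}}\bigr)-O(1)\Bigr]. \tag{18}$$

*Step 3: choosing the scales.* Let $\lambda=\log(1/\epsilon)$. We may assume that $B\le d\lambda$, since otherwise there is nothing to prove. Set $m_j=4^{u_j}$, where $u_0=\lceil\log\lambda\rceil$ and
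$$u_j=\bigl\lfloor(\lambda+u_{j-1})/2\bigr\rfloor\qquad\text{as long as }\lambda-u_{j-1}\ge4 .$$
Then $u_j\ge u_{j-1}+2$ and $\lambda-u_j\le\frac34(\lambda-u_{j-1})$. The recursion therefore stops after $h=O(\log\lambda)$ steps, with $u_h>\lambda-4$.

By construction, $\epsilon m_j\le\sqrt{m_{j-1}}$ and $B\le d\sqrt{m_{j-1}}$. The $j$-th bracket in (18) is thus at least $u_j-u_{j-1}-O(1)$. The sum telescopes, and we conclude that
$$B\ge d(u_h-u_0)-O(h)\ge d\log\frac1\epsilon-O\Bigl(\log\log\frac1\epsilon\Bigr). \qquad ∎$$
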